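# Admissibility of the Sample Mean and the Sample Size of Prior Information

Claude

*Autonomous unpublished manuscript*

AMS Classification Numbers: 62C15, 62C10, 62C20, 62G05.

KEY WORDS: Prior sample size, admissibility, exponential families, second order minimax estimation, non-parametric Bayesian analysis.

**1. Introduction.** When the total mass $\alpha(X)$ of a Dirichlet prior tends to zero, the Bayes estimate of a mean tends to the sample mean. Sethuraman and Tiwari [22] showed that this limit does not express ignorance, because the prior becomes concentrated on point masses. Two questions lie behind their paper. How many observations is a given piece of prior information worth? Which information is worth nothing, in the sense that it permits no improvement on the sample mean?

We study these questions for squared error loss, with the information given either as a prior or as a model, that is, a set of distributions. No parametric form or smoothness is assumed. The answers nevertheless depend on the exponential families that the prior or the model contains.

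For every prior with a finite second moment, we identify the $n^{-2}$ term of the Bayes risk as a Fisher information, possibly infinite, taken along exponential families (Section 3). This defines a sample size, which is $\alpha(X)$ for a Dirichlet prior. Every prior whose sample size is uniformly small for estimating probabilities is nearly degenerate (Section 4).

For every weakly compact model with uniformly integrable second moments, we find the exact $n^{-2}$ term of the best uniform improvement on the sample mean (Section 5). It follows, for instance, that knowing a density on $[0,\infty)$ to be decreasing is worth exactly one observation in the worst case, with uniformity over bounded third moments.

Finally, consider a weakly closed model on $R^d$ with covariance matrices bounded below and bounded central moments of high enough order (any order above three if $d=1$). We prove that the sample mean can be admissible for all $n$ only if the model contains a natural exponential family with parameter space all of $R^d$. If $d\le2$ and the members of the model are mutually absolutely continuous, this condition is necessary and sufficient (Section 6).

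**2. The sample size of a prior.** Let $X$ be a complete separable metric space, and let $\mathcal P$ be its probability measures with the weak topology. Write $Pf=\int f\,dP$. Fix a Borel function $g:X\to R^d$. When $P|g|^2<\infty$, put $\mu=\mu(P)=Pg$ and $\sigma^2(P)=P|g-\mu|^2$.

Given $P$, let $X_1,X_2,\dots$ be i.i.d. with distribution $P$. Let $\bar g_n$ be the sample mean of $g$, and let $W_n=n(\bar g_n-\mu)$. Any estimator of $\mu$ can be written as $\bar g_n-\phi/n$, with $\phi=\phi(X_1,\dots,X_n)$. Its risk is $\sigma^2(P)/n-\Gamma(\phi,P)/n^2$, where

$$\Gamma(\phi,P)=E_P[\,2\phi\cdot W_n-|\phi|^2\,]\in[-\infty,\infty).\tag{2.1}$$

We call $\Gamma$ the gain. It is unchanged when $\phi$ is regarded as a function of more observations, since the new terms of $W_n$ have mean zero and are independent of $\phi$.

A prior $\Pi$ on $\mathcal P$ is always assumed to satisfy $\int P|g|^2\,d\Pi<\infty$. Put $v=\int\sigma^2d\Pi$. The sequence $M_n=E[W_n\mid X_1,\dots,X_n]$ is a martingale, and the Bayes estimate is $\bar g_n-M_n/n$. The Bayes risk is $r_n=v/n-J_n/n^2$, where

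$$J_n(\Pi)=E|M_n|^2=\sup_\phi\int\Gamma(\phi,P)\,d\Pi.\tag{2.2}$$

The supremum may be restricted to bounded continuous $\phi$, since these are dense in $L^2$. The numbers $J_n$ increase to a limit $J=J(\Pi)\le\infty$.

If $v>0$, the sample mean needs $v/r_n$ observations to match the Bayes estimate, and

$$\frac v{r_n}-n=\frac{nJ_n}{nv-J_n}\longrightarrow \frac Jv .\tag{2.3}$$

We call $J/v$ the *sample size* of $\Pi$ for estimating $Pg$. It is a deficiency in the sense of Hodges and Lehmann [13].

For the Dirichlet prior of Ferguson [9], let $c=\alpha(X)$ and $\bar\alpha=\alpha/c$. Then $M_n\to c(\mu-\bar\alpha g)$ in $L^2$, and $v=c\,E|\mu-\bar\alpha g|^2$. So the sample size is exactly $\alpha(X)$. For parametric models, other definitions are given by Morita, Thall and Müller [19] and Neuenschwander et al. [20]. Reimherr, Meng and Nicolae [21] also proceed by matching errors.

For a non-zero $\sigma$-finite measure $\nu$, let $\Theta(\nu)$ be the convex set of $t\in R^d$ with $\nu(e^{t\cdot g})<\infty$. For such $t$ define

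$$d\nu_t=e^{t\cdot g}\,d\nu\,/\,\nu(e^{t\cdot g}).$$

On the interior of $\Theta(\nu)$, the map $t\mapsto\nu_t$ is weakly continuous. If $\phi$ is square integrable under each $\nu_t^n$, then $F(t)=E_{\nu_t}\phi$ is smooth on this interior, and

$$\Gamma(\phi,\nu_t)=2\operatorname{div}F-E_{\nu_t}|\phi|^2\le2\operatorname{div}F-|F|^2.\tag{2.4}$$

The Fisher information of a density $\rho$ on $R^d$ is $I(\rho)=4\int|\nabla\sqrt\rho\,|^2$. It is $\infty$ unless $\sqrt\rho$ belongs to the Sobolev space $H^1(R^d)$.

A *representation* of $\Pi$ consists of a random element $\omega$, measures $\nu^\omega$ depending measurably on $\omega$, and a random vector $T$ with a conditional density $\rho_\omega$ given $\omega$. We require that $T\in\Theta(\nu^\omega)$ a.s. and that $\nu^\omega_T$ have distribution $\Pi$. Thus a representation exhibits $\Pi$ as a mixture of priors on exponential families. Define

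$$I(\Pi)=\inf E\,I(\rho_\omega),\tag{2.5}$$

where the infimum is over all representations and equals $\infty$ if there is none.

We use two classical results repeatedly. The minimax theorem of Fan [8] states that $\min_a\sup_bf=\sup_b\min_af$ for a real function that is convex and lower semicontinuous in $a$ on a compact convex set, and concave in $b$ on a convex set. Hardy's inequality states that $\int_0^\ell u^2t^{-2}dt\le4\int_0^\ell u'^2dt$ for absolutely continuous $u$ with $u(0)=0$. Its constant is best possible for $u\in C_c^1(0,\infty)$.

**3. Convergence of Bayes risks.** We show that $J=I$. The main step is to produce exponential families from a prior that is not assumed to allow any exponential moments.

THEOREM 3.1. *Let $H=H(P)$ be an $R^d$-valued function in $L^2(\Pi)$ such that*

$$E[\phi W_n]=E[\phi H]\tag{3.1}$$

*for every $n$ and every bounded real Borel function $\phi(X_1,\dots,X_n)$. Then for each $\epsilon>0$, $\Pi$ has a representation with $E\,I(\rho_\omega)\le E|H|^2+\epsilon d$. If $H$ is bounded, $\rho_\omega$ is almost surely positive on all of $R^d$.*

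PROOF. Let $f_1,\dots,f_m$ be bounded Borel functions. Let $\Psi$ be smooth near a compact box containing the range of $(Pf_1,\dots,Pf_m)$. We claim that, with $\Psi$ and its derivatives evaluated at this vector,

$$E\sum_j\partial_j\Psi\cdot P\big(f_j(g-\mu)\big)=E[\Psi H].\tag{3.2}$$

For a monomial this is (3.1) with $\phi=\prod_if_{j_i}(X_i)$. The general case follows by approximating $\Psi$ and its gradient uniformly by polynomials.

For $z\in R^d$ put $k_z=\exp(-|g+z/2|^2)$. Define a probability measure $U_z$ by

$$U_zf=P(fk_z)/Pk_z .$$

Then $\nabla_zU_zf=-\mathrm{Cov}_{U_z}(f,g)$ for bounded $f$. Since $k_z$ is a decreasing function of $|g+z/2|$, we have $U_z|g+z/2|\le P|g+z/2|$. Hence

$$U_z|g-\mu|\le2P|g|+|z|.\tag{3.3}$$

Let $A(P,z)=\prod_jU_zf_j$. Fix $z$ and apply (3.2) to $\prod_j\{P(f_jk_z)/(Pk_z+\eta)\}$, where $\eta>0$. On the left side, differentiating one factor produces

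$$\frac{P(f_jk_z(g-\mu))}{Pk_z+\eta}-\frac{P(f_jk_z)\,P(k_z(g-\mu))}{(Pk_z+\eta)^2}.$$

This is bounded by $2\sup|f_j|\,U_z|g-\mu|$, and it tends to $\mathrm{Cov}_{U_z}(f_j,g)$ as $\eta\to0$. By (3.3) and dominated convergence,

$$-E\,\nabla_zA(P,z)=E[A(P,z)H].\tag{3.4}$$

Let $Z$ be independent of $P$, with i.i.d. $N(0,1/\epsilon)$ coordinates. Put $\omega=U_Z$ and $d\nu^\omega=e^{|g|^2}d\omega$. Then $\nu^\omega$ is proportional to $e^{-Z\cdot g}P$. So $Z\in\Theta(\nu^\omega)$ and $\nu^\omega_Z=P$.

It remains to study the conditional distribution $m_\omega$ of $Z$ given $\omega$. For $b\in C^1_c(R^d)$, integration by parts against the normal density and (3.4) give

$$E[A(P,Z)\nabla b(Z)]=E[A(P,Z)\,b(Z)\,(H+\epsilon Z)].$$

The variables $A(P,Z)=\prod_j\omega(f_j)$ form a multiplicative class that generates the $\sigma$-field of $\omega$. Put $s_\omega(Z)=E[H\mid\omega,Z]+\epsilon Z$. Taking a countable dense family of functions $b$, we conclude that almost surely

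$$\nabla m_\omega=-s_\omega m_\omega\tag{3.5}$$

in the sense of distributions. Moreover $E\int|s_\omega|^2dm_\omega\le E|H|^2+\epsilon d$.

Fix an $\omega$ for which (3.5) holds and $s_\omega\in L^2(m_\omega)$. Let $\rho^\eta$ be the convolution of $m_\omega$ with a centered normal density of variance $\eta$ in each coordinate. By (3.5) and the Cauchy–Schwarz inequality, $I(\rho^\eta)\le\int|s_\omega|^2dm_\omega$. Along a sequence $\eta\to0$, the functions $\sqrt{\rho^\eta}$ therefore converge weakly in $H^1$ and, by Rellich's theorem, locally in $L^2$. Thus $m_\omega$ has a density $\rho_\omega$ with $I(\rho_\omega)\le\int|s_\omega|^2dm_\omega$. This proves the first assertion.

If $|H|\le C$, then (3.5) gives $|\nabla\log(\rho_\omega+\eta)|\le C+\epsilon|z|$ for every $\eta>0$. These logarithms are thus locally Lipschitz, uniformly in $\eta$. Since $\rho_\omega$ is positive somewhere, it is positive everywhere. □

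THEOREM 3.2. *For every prior with $\int P|g|^2d\Pi<\infty$,*

$$n^2\,(v/n-r_n)\uparrow I(\Pi).$$

*In particular, $r_n=v/n-O(n^{-2})$ if and only if $\Pi$ is a mixture of priors on exponential families with finite mean Fisher information.*

PROOF. Take a representation with $E\,I(\rho_\omega)<\infty$, and a bounded $\phi$. Fix a typical $\omega$, suppress it from the notation, and put $u=\sqrt\rho$. The boundary of a convex set is Lebesgue null, so $\rho=0$ a.e. outside the interior of $\Theta(\nu)$.

On almost every line parallel to the $i$-th axis, $\rho$ is absolutely continuous and tends to zero at both ends of the interval cut out by this interior. The function $F$ in (2.4) is bounded. Also $\rho\,\partial_iF_i$ is integrable, because $|\partial_iF_i|\le\sqrt n\,\sigma(\nu_t)\sup|\phi|$. We may therefore integrate by parts on these lines with no boundary terms:

$$\int\Gamma(\phi,\nu_t)\rho\,dt\le-\int\big(4u\,\nabla u\cdot F+u^2|F|^2\big)\le4\int|\nabla u|^2 .$$

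Averaging over $\omega$ and using (2.2), we get $J\le I(\Pi)$.

Conversely, suppose $J<\infty$. Then $M_n$ converges a.s. and in $L^2$ to a limit $H$ with $E|H|^2=J$. Each $M_n$ is symmetric in $X_1,\dots,X_n$. By the Hewitt–Savage law applied given $P$, the limit $H$ is a function of $P$. Also $E[\phi W_n]=E[\phi M_n]=E[\phi H]$ for bounded $\phi$. Theorem 3.1 now gives $I(\Pi)\le J$. □

The inequality $J\le I$ is the familiar argument of van Trees; see Gill and Levit [11]. The same integration by parts appears in Diaconis and Ylvisaker [6]. For normal means, the limit follows from the identity of Brown [4]. Expansions of the Bayes risk for smooth parametric priors are given by Ghosh, Sinha and Joshi [10]. The idea that conditional distributions inherit a logarithmic derivative comes from the theory of differentiable measures (Bogachev [3]). In Theorem 3.2, the exponential families and the smoothness are conclusions rather than assumptions.

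**4. Priors of finite sample size.** We now show that a finite sample size carries definite information about $P$.

THEOREM 4.1. *Let $\tau(P)=\sup\{s\ge0:Pe^{s|g|}<\infty\}$. If $J<\infty$, then $\tau(P)>0$ almost surely. If $d=1$, then $E\,\tau(P)^{-2}\le J$.*

PROOF. By Theorem 3.2 a representation exists. In any representation, $T$ is almost surely interior to $\Theta(\nu^\omega)$, which gives $\tau>0$. If $d=1$, then $\tau$ is the distance from $T$ to the complement of $\Theta(\nu^\omega)$. Hardy's inequality, applied to $\sqrt{\rho_\omega}$ from each finite endpoint, gives $E[\tau^{-2}\mid\omega]\le I(\rho_\omega)$. □

THEOREM 4.2. *Let $0<N<\infty$. Suppose that $J\le Nv$ whenever $g$ is the indicator of a Borel set. Let $K_n$ be the number of distinct values among $X_1,\dots,X_n$. Then*

$$E\sup_A|P(A)-\delta_{X_1}(A)|\le\frac N{N+1},\tag{4.1}$$

$$EK_n\le\Big(1+\tfrac12\sqrt N\,(1+\log n)\Big)^2,\tag{4.2}$$

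*and $P$ is almost surely discrete.*

PROOF. Take $g=1_A$ and $\phi=N(\bar g_n-EP(A))$ in (2.2), and let $n\to\infty$. We get $Nv\ge2Nv-N^2\operatorname{Var}P(A)$. Hence

$$EP(A)-EP(A)^2=v\le N\,EP(A)^2.$$

Sum this over a finite partition, and then let the partitions increase so as to separate points. The result is $EP(\{X_1\})\ge1/(N+1)$, which is (4.1).

Next let $g$ be the vector of indicators of a finite partition. Adding over coordinates gives $E|M_n|^2\le N$. Let $L_n$ be the number of occupied cells, and let $q_n$ be the predictive probability of the unoccupied cells. The coordinates of $M_n$ at the occupied cells add up to $nq_n$, so $nq_n\le\sqrt{L_n}\,|M_n|$.

With $l_n=EL_n$, this gives $n(l_{n+1}-l_n)\le\sqrt{Nl_n}$. Therefore

$$\sqrt{l_{n+1}}-\sqrt{l_n}\le\sqrt N/(2n).$$

Summing from $l_1=1$ and refining the partition gives (4.2). Finally, $EK_n/n$ is at least the expected mass of the non-atomic part of $P$. That mass is therefore zero. □

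Equality holds in (4.1) for a Dirichlet prior with non-atomic $\alpha$ and $\alpha(X)=N$. If priors satisfy the hypothesis with $N\to0$, and their mean measures converge weakly to $\beta$, then (4.1) shows that they converge weakly to the distribution of $\delta_Y$, where $Y$ has distribution $\beta$. So the degeneracy in Theorem 3.3 of [22] cannot be avoided by choosing other priors of uniformly small sample size.

Discreteness and thin tails are known features of Dirichlet priors (Blackwell [2], Doss and Sellke [7]). Theorems 4.1 and 4.2 show that discreteness and exponential moments are forced by the sample size alone.

**5. The sample size of a model.** Suppose now that the prior information is $P\in\mathcal M$. For $P\in\mathcal M$ let

$$S(P)=\{t\in\Theta(P):P_t\in\mathcal M\}.$$

For a bounded continuous function $q$ on $\mathcal M$, regarded as a desired gain, define

$$\gamma_n=\sup_{\phi(X_1,\dots,X_n)}\ \inf_{P\in\mathcal M}\{\Gamma(\phi,P)-q(P)\},$$

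$$\lambda(\mathcal M,q)=\inf\Big\{I(\rho)-\int q(P_t)\rho(t)\,dt\Big\}.$$

The last infimum is over $P\in\mathcal M$ and densities $\rho$ that vanish a.e. outside $S(P)$. It is the lowest energy of the operator $-4\Delta-q$ on the sets $S(P)$, and it equals $\infty$ if there is no such $\rho$.

When $d=1$, an *arc* in $\mathcal M$ is a family $\{P_t:t\in A\}\subset\mathcal M$, where $A$ is an open interval. Its length is the length of $A$.

THEOREM 5.1. *Let $g$ and $q$ be continuous. Let $\mathcal M$ be non-empty and weakly compact, with $|g|^2$ uniformly integrable over $\mathcal M$. Then*

$$\gamma_n\uparrow\lambda(\mathcal M,q).$$

*If $d=1$ and $q=0$, the limit is $4\pi^2/L^2\in[0,\infty]$. Here $L$ is the supremum of the lengths of arcs in $\mathcal M$, and $L=0$ if there is no arc.*

PROOF. The priors on $\mathcal M$ form a compact convex set. For bounded continuous $\phi$, the gain is continuous in $P$ and concave in $\phi$. The minimax theorem and (2.2) give

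$$\gamma_n\ge\min_\Pi\{J_n(\Pi)-\Pi q\}.$$

Averaging the gain of an arbitrary $\phi$ gives the reverse inequality. So $\gamma_n$ equals this minimum and increases to a limit $\gamma$. Let $\Pi$ be the distribution of $P_T$, where $T$ has density $\rho$. Theorem 3.2 gives $J_n(\Pi)\le I(\rho)$, and hence $\gamma\le\lambda$.

Suppose $\gamma<\infty$. By (2.2), each $J_n$ is lower semicontinuous. The sets $\{\Pi:J_n(\Pi)-\Pi q\le\gamma\}$ are thus compact, non-empty and decreasing. Let $\Pi$ belong to all of them. Theorem 3.2 gives $I(\Pi)-\Pi q\le\gamma$. For any $\epsilon>0$ there is therefore a representation with

$$E\Big[I(\rho_\omega)-\int q(\nu^\omega_t)\rho_\omega(t)\,dt\Big]\le\gamma+\epsilon .$$

Choose $\omega$ such that the bracket is at most $\gamma+\epsilon$ and $\nu_t^\omega\in\mathcal M$ for $\rho_\omega$-almost every $t$. Moving the origin to one such $t$ shows that $\lambda\le\gamma+\epsilon$.

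Now let $d=1$, and let $\rho$ be as in the definition of $\lambda$, with $I(\rho)<\infty$. Then $u=\sqrt\rho$ is continuous, and $S(P)$ is dense in each component of $\{u>0\}$. Since $\Theta(P)$ is convex and $\mathcal M$ is closed, it follows that

$$\text{each component of }\{u>0\}\text{ defines an arc in }\mathcal M.\tag{5.1}$$

Among functions vanishing at the ends of an interval of length $\ell$, the minimum of $\int u'^2/\int u^2$ is $\pi^2/\ell^2$. Hence $\lambda(\mathcal M,0)=4\pi^2/L^2$. □

For $\{N(\theta,1):|\theta|\le b\}$ we have $L=2b$. This recovers the minimax risk $1/n-\pi^2/(b^2n^2)+o(n^{-2})$ of Bickel [1] and Levit [16]. The connection with Schrödinger operators in regular parametric models is due to Levit [17]. Golubev and Levit [12] obtained second order results for distribution functions in particular smoothness classes.

Theorem 5.1 requires no such structure. For example, the densities on $[0,1]$ whose logarithms have Lipschitz constant at most $b$ form a compact model with $L=2b$, for $g(x)=x$. The best uniform reduction of risk in that model is therefore also asymptotic to $\pi^2/(b^2n^2)$.

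We next treat non-compact models on the line, with $g(x)=x$. Let $\mathcal M$ consist of the members of a weakly closed set that have a finite third absolute moment. Put $\mathcal M_K=\{P\in\mathcal M:P|x|^3\le K\}$. For $c\ge0$, say that $\mathcal M$ *saves $c$ observations* if some sequence of estimators has risk at most

$$\sigma^2(P)/(n+c)+o(n^{-2}),$$

uniformly on each $\mathcal M_K$.

THEOREM 5.2. *Such a model saves $c$ observations if and only if*

$$c\int\sigma^2(P_t)\,u(t)^2dt\le4\int u'(t)^2dt\tag{5.2}$$

*for every arc $\{P_t:t\in A\}$ in $\mathcal M$ and every $u\in C_c^1(A)$.*

PROOF. Theorem 5.1 applies to each non-empty $\mathcal M_K$, with $q=c\sigma^2$. By a diagonal choice of estimators, $\mathcal M$ saves $c$ observations if and only if $\lambda(\mathcal M_K,c\sigma^2)\ge0$ for all such $K$.

This condition implies (5.2), since a compact part of an arc lies in some $\mathcal M_K$. For the converse, apply (5.1) to $\mathcal M_K$. On each component, $\sqrt\rho$ is an $H^1$ limit of functions in $C_c^1$, and $\sigma^2$ is bounded. So (5.2) extends to $\sqrt\rho$ on each component. Adding over the components gives $\lambda\ge0$. □

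THEOREM 5.3. *Let $\mathcal D$ consist of the distributions on $[0,\infty)$ with a finite third moment, a non-increasing density on $(0,\infty)$, and possibly an atom at $0$. Then $\mathcal D$ saves $c$ observations if and only if $c\le1$.*

PROOF. Without the moment condition, these distributions are the mixtures of $\delta_0$ and uniform distributions on intervals $[0,z]$. They form a weakly closed set, so Theorem 5.2 applies. For $s>0$,

$$\int_0^z(2x-sx^2)e^{-sx}dx=z^2e^{-sz}\ge0 .$$

Hence, if $Q\in\mathcal D$ and $Q_{-s}$ has mean $a$, then

$$\sigma^2(Q_{-s})\le2a/s-a^2\le s^{-2}.$$

Consider an arc in $\mathcal D$ whose members are not $\delta_0$. Its right endpoint $t^*$ is finite, because a non-zero density $f(x)e^{tx}$ cannot be non-increasing for all large $t$. Taking $Q=P_{t'}$ and letting $t'\uparrow t^*$ gives $\sigma^2(P_t)\le(t^*-t)^{-2}$. Hardy's inequality now gives (5.2) with $c=1$.

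The exponential distributions form an arc with $A=(-\infty,t^*)$ and $\sigma^2(P_t)=(t^*-t)^{-2}$. Since Hardy's constant is sharp, (5.2) fails for $c>1$. □

In the worst case, then, knowing that a density decreases saves as many observations as knowing that it is exponential.

**6. Admissibility of the sample mean.** In this section $X=R^d$ and $g(x)=x$. A model that saves no observations in the worst case may still allow the sample mean to be dominated, so admissibility needs a further argument.

Call an exponential family $\{P_t\}$ *entire* if $\Theta(P)=R^d$ and $t$ ranges over all of $R^d$. Let $\Sigma(P)$ be the covariance matrix of $P$, and let $\lambda_0(P)$ be its least eigenvalue. Put $\kappa=\sup_{\mathcal M}\operatorname{tr}\Sigma/\lambda_0$. We assume that

$$\inf_{\mathcal M}\lambda_0>0,\qquad\sup_{\mathcal M}P|x-\mu|^m<\infty\quad\text{for some }m>1+\max(2,\kappa).\tag{6.1}$$

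When $d=1$ we have $\kappa=1$, so any $m>3$ will do.

THEOREM 6.1. *Let $\mathcal M$ be non-empty and weakly closed, and let (6.1) hold.*

*(a) If $\mathcal M$ contains no entire exponential family, there are an integer $k$ and a bounded Lipschitz function $\phi(X_1,\dots,X_k)$ such that $\bar X_n-\phi/n$ dominates $\bar X_n$ on $\mathcal M$ for every $n\ge k$.*

*(b) Suppose that $d\le2$ and that the members of $\mathcal M$ are mutually absolutely continuous. Then $\bar X_n$ is admissible for every $n$ if and only if $\mathcal M$ contains an entire exponential family.*

PROOF. Suppose that no $\phi$ as in (a) exists. We construct an entire family in four steps.

By (6.1), $\mu$ is continuous on $\mathcal M$, and the sets $\{P\in\mathcal M:|\mu|\le r\}$ are compact. So $\mathcal M$ is locally compact, and $\Gamma(\phi,\cdot)$ is continuous for bounded continuous $\phi$. Choose $p$ with $\max(2,\kappa)<p<m-1$. Write

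$$\langle x\rangle=(1+|x|^2)^{1/2},\qquad b(x)=\langle x\rangle^{-p}.$$

Below, $c$ and $C$ denote positive constants that do not depend on $P$ or $k$. Both $\langle x\rangle/\langle\mu\rangle$ and its reciprocal are at most $1+|x-\mu|$. Hence

$$c\,b(\mu)\le Pb\le P\big(b\,(1+|x-\mu|)\big)\le C\,b(\mu).\tag{6.2}$$

*Step 1: measures for which the sample mean is nearly Bayes.* Fix $Q\in\mathcal M$. Let $\mathcal F_k$ be the class of maps from $R^{dk}$ to $R^d$ that are bounded by $1$ and have Lipschitz constant at most $1$. It is convex, and compact under locally uniform convergence. Each $\Gamma(\cdot,P)$ is concave and continuous on it.

By supposition, the closed sets $\{\Gamma(\cdot,Q)\ge1/k\}$ and $\{\Gamma(\cdot,P)\ge0\}$, $P\in\mathcal M$, have no common point in $\mathcal F_k$. By compactness the same holds with only finitely many $P$, say $P^1,\dots,P^l$. The minimax theorem gives weights $w_i\ge0$ such that

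$$w_0\{\Gamma(\phi,Q)-1/k\}+\sum_{i=1}^lw_i\Gamma(\phi,P^i)<0\qquad(\phi\in\mathcal F_k).$$

Taking $\phi=0$ shows that $w_0>0$. Dividing by $w_0$, we obtain a finitely supported measure $\Pi_k\ge\delta_Q$ with

$$\int\Gamma(\phi,P)\,d\Pi_k\le1/k\qquad(\phi\in\mathcal F_k).\tag{6.3}$$

*Step 2: control of the mass at infinity.* Let $\psi(x)=-x\,b(x)$. Its Jacobian is

$$\psi'(x)=b(x)\big(p\,xx^{\mathsf T}/\langle x\rangle^2-\mathrm{Id}\big),$$

and its second derivatives are $O(\langle x\rangle^{-p-1})$. Put $Y=X_1-\mu$. Use Taylor's formula on $\{|Y|\le|\mu|/2\}$, and use (6.1) and $|\psi|\le1$ on the complement. Uniformly in $P$ as $|\mu|\to\infty$,

$$E_P[\psi(X_1)\cdot Y]=\operatorname{tr}\big(\Sigma\,\psi'(\mu)\big)+O(|\mu|^{-p-1})+O(|\mu|^{1-m}).$$

Both error terms are $o(b(\mu))$. The trace is at least $\lambda_0\,b(\mu)\,(p|\mu|^2/\langle\mu\rangle^2-\kappa)$, and $p>\kappa$. Also $|\psi|^2\le b$, so $P|\psi|^2\le Cb(\mu)$.

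Thus for a small fixed $s>0$ and a large $r\ge|\mu(Q)|$, we have $s\psi\in\mathcal F_1\subset\mathcal F_k$ and

$$\Gamma(s\psi,P)\ge c\,b(\mu)-C\,1\{|\mu|\le r\}.\tag{6.4}$$

Divide $\Pi_k$ by $\Pi_k\{|\mu|\le r\}$. This number is at least $1$, so (6.3) is preserved. By (6.3) and (6.4), the rescaled measures satisfy

$$\Pi_k\{|\mu|\le r\}=1,\qquad\int b(\mu)\,d\Pi_k\le C.\tag{6.5}$$

*Step 3: passage to the limit.* By (6.5), a subsequence of $\Pi_k$ converges vaguely to a non-zero measure $\Pi_\infty$ on $\mathcal M$ with $\int b(\mu)\,d\Pi_\infty<\infty$. The integrals of all continuous functions that are $o(b(\mu))$ converge along this subsequence.

If $\phi\in\mathcal F_n$ has compact support, then $\Gamma(\phi,P)=O(\langle\mu\rangle^{1-m})$ is such a function. Therefore $\int\Gamma(\phi,P)\,d\Pi_\infty\le0$. Replace $\phi$ by $\pm\eta\phi$ and let $\eta\to0$. We obtain

$$\int E_P[\phi W_n]\,d\Pi_\infty=0\tag{6.6}$$

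for every $n$ and every real Lipschitz function $\phi$ with compact support.

*Step 4: reduction to a proper prior.* By (6.2), the vector measure

$$B\mapsto\int E_P\big[1_B\,b(X_{n+1})\,b(X_{n+2})\,W_{n+2}\big]\,d\Pi_\infty$$

on $R^{d(n+2)}$ is finite. By (6.6), it annihilates Lipschitz functions with compact support, so it is zero. Integrating a bounded Borel function $\phi(X_1,\dots,X_n)$ against it gives

$$\int\Big\{(Pb)^2E_P[\phi W_n]+2\,Pb\cdot P\big(b\,(x-\mu)\big)\,E_P\phi\Big\}\,d\Pi_\infty=0.\tag{6.7}$$

Let $\Pi$ be the probability measure proportional to $(Pb)^2\,\Pi_\infty$. By (6.2) and $p>2$, it satisfies $\int P|x|^2d\Pi<\infty$. Equation (6.7) says that $\Pi$ satisfies (3.1) with

$$H=-2P\big(b\,(x-\mu)\big)/Pb .$$

This function is bounded, by (6.2). Theorem 3.1 therefore gives a representation in which $\rho_\omega$ is positive everywhere. For a typical $\omega$, $\nu^\omega_t$ is then defined and belongs to $\mathcal M$ for Lebesgue-almost every $t\in R^d$. Since $\Theta(\nu^\omega)$ is convex and $\mathcal M$ is closed, this holds for every $t$. So $\mathcal M$ contains an entire family. This proves (a), and with it the necessity in (b).

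For the sufficiency, let $\{P_t\}\subset\mathcal M$ be entire, and suppose $\Gamma(\phi,\cdot)\ge0$ on $\mathcal M$. Put $h(t)=E_{P_t}|\phi|^2$. By (2.4), $|F|^2\le h\le2\operatorname{div}F$. For Lipschitz $u$ with compact support, it follows that $\int hu^2\le-4\int uF\cdot\nabla u$. The Cauchy–Schwarz inequality then gives

$$\int hu^2\le16\int|\nabla u|^2.\tag{6.8}$$

When $d\le2$, the right side can be made arbitrarily small with $u=1$ on the unit ball. Hence $h(t)=0$ for some $t$. By mutual absolute continuity, $\phi=0$ almost surely under every member of $\mathcal M$. □

The sufficiency in (b) is classical; see Karlin [15] and Brown and Hwang [5]. It fails for $d\ge3$, by Stein [24]. Step 1 adapts the necessary condition of Stein [23]. Meeden, Ghosh and Vardeman [18] prove admissibility results in unrestricted non-parametric models, which contain discrete distributions.

The closest earlier converse appears to be that of Kagan, Linnik and Rao [14]. For the translates of one non-degenerate distribution on the line with finite variance, and $n\ge3$, they show that the sample mean is admissible only in the normal case. An entire family made up of translates has constant variance and is therefore normal. Theorem 6.1 thus identifies the form their characterization takes when no group or parametrization is present. Unlike their theorem, it needs higher moments and gives no explicit sample size or estimator.

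The moment bound in (6.1) cannot simply be omitted. The model $\{N(\theta,j^2):j=1,2,\dots,\ |\theta|\le e^j\}$ is weakly closed and contains no entire family. Suppose $\Gamma(\phi,\cdot)\ge0$ on it. Apply (6.8) to its $j$-th arc, on which $t=\theta/j^2$, with $u(t)=(1-2j^2e^{-j}|t|)_+$. Keeping only $|\theta|\le1$ on the left gives $\int_B\phi^2dx=O(j^{n+4}e^{-j})$ for every ball $B\subset R^n$. So $\phi=0$ a.e., and the sample mean is admissible for all $n$.

For the models in Theorem 6.1(b), the phrase "no prior information" now has an exact meaning. Knowing that $P\in\mathcal M$ never permits an improvement on the sample mean if and only if there is a distribution all of whose exponential tilts $P_t$, $t\in R^d$, exist and remain possible.
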